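# Minimal Dimension of Closed Random Projections of Signature

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized signature rests on the idea that a Johnson–Lindenstrauss projection of signature can be generated by a controlled differential equation of the same small dimension. We ask what it costs to have both properties. At depth $M$ the cost is a factor $M^2$. With sufficiently many controls, the least dimension of a smooth equation that generates a projection with distortion $\varepsilon$ and failure probability $\delta$ is $(4+o(1))M^2\varepsilon^{-2}\log(1/\delta)$ as $\varepsilon,\delta\to0$. A linear equation attains this value, and neither nonlinear vector fields nor a nonlinear readout improve the constant.

For linear equations the order $M^2$ is necessary already with two controls, even if the projection is adapted to the points to be embedded. We also bound the dimension of reservoirs that reproduce a projection only asymptotically. The proofs combine free Lie algebras, adaptive Gaussian measurements and Hankel operators on Fock space.

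## 1 Introduction

A feature map for streamed data has two tasks. It should retain the geometry of its inputs, and it should be possible to update it from its present value when new data arrive. The signature of a control $u$ with values in $\mathbb R^d$ defines such a geometry and solves

$$d\,\mathrm{Sig}_t=\sum_{i=1}^d \mathrm{Sig}_t\,e_i\,du^i_t,\qquad \mathrm{Sig}_0=1 .$$

After truncation at depth $M$, however, it still has $n=1+d+\dots+d^M$ coordinates. Cuchiero, Gonon, Grigoryeva, Ortega and Teichmann [1, 2] proposed to reduce this number in two steps:

- Apply a Johnson–Lindenstrauss (JL) map $f$, which preserves $N$ prescribed directions in dimension of order $\varepsilon^{-2}\log N$.
- Generate $f(\mathrm{Sig}_t)$ by a random controlled equation in that dimension.

The second step is not fully carried out there. The equation in [1, Theorem 3.3] is forced by the terms $(1-n^{-1/2})f(\mathrm{Sig}\,e_i)$, so solving it requires the signature. One might hope to remove the forcing by a better choice of $f$, by an activation function, or by a nonlinear readout. This leads to our question: *what is the least dimension of a closed equation that generates a JL projection of signature?*

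The answer is $M^2$ times the JL dimension, and the reason is visible on straight lines. Up to a constant, the top level of the signature of a line with increment $g$ is $g^M$. A JL map therefore determines $|g|^2$ with relative accuracy $\varepsilon/M$. On the other hand, we show that a closed equation of dimension $k$, however nonlinear, computes $f(g^M)$ from only $k$ adaptively chosen linear measurements of $g$. Such measurements cannot determine $|g|^2$ with relative accuracy better than order $k^{-1/2}$.

Earlier work on randomized signature studies particular reservoirs, for instance their infinite-width limits [3, 4] or the recovery of signature from their flows [5]. Without the requirement of closure, the optimal dimension is known both for random maps [6, 7] and for finite sets [8]. The construction behind our upper bound is also known: it is a sequential Gaussian tensor sketch, as in [9, 10]. The lower bounds in [9] concern specific sketches. Our contribution is the lower bounds for all equations, together with the matching constant.

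Several ideas are borrowed. Bounding a state dimension by a Lie rank goes back to Fliess [11], and graded realizations of finite Volterra series to Crouch [12]. Orthogonalizing adaptive measurements is standard in query complexity, see [13]. We also use Hankel forms on Fock space [14] and the expansion in reduced density matrices familiar from random tensor networks [15].

## 2 Closed projections of signature

Let $d\ge2$. We write $\mathbb A_d^M$ for the real free algebra on $e_1,\dots,e_d$ truncated at degree $M$, and $\pi_M$ for the truncation. The words form an orthonormal basis, and $n=\dim\mathbb A_d^M$. If $a$ is homogeneous and no truncation occurs, then $|ab|=|a||b|$. The homogeneous Lie polynomials of degree $r$ form a space $\mathfrak g_r$, and Witt's formula gives $\dim\mathfrak g_r\ge d^r/(2r)$. The letters $c,C$ denote positive absolute constants.

A *reservoir of dimension $k$* consists of a point $z_0\in\mathbb R^k$, smooth vector fields $V_1,\dots,V_d$ near $z_0$, and a smooth readout $\varphi$ with values in a Euclidean space $H$ of any dimension. It is *linear* if the $V_i$ and $\varphi$ are linear. For a smooth control $u$ on $[0,1]$, let $\mathrm{Sig}(u)\in\mathbb A_d^M$ be its truncated signature, and let $Z(u)$ be the terminal value of

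$$dZ_t=\sum_{i=1}^dV_i(Z_t)\,du^i_t,\qquad Z_0=z_0 .$$

**Definition 2.1.** A reservoir *closes* a linear map $f:\mathbb A_d^M\to H$ if $\varphi(Z(u))=f(\mathrm{Sig}(u))$ for all controls of sufficiently small length. It *closes $f$ to order $M$* if, for every $u$,

$$\varphi(Z(\lambda u))=f(\mathrm{Sig}(\lambda u))+O(\lambda^{M+1})\qquad(\lambda\to0).$$

The case $\varphi=\mathrm{id}$ says that $f(\mathrm{Sig}_t)$ itself solves an autonomous controlled equation.

For a word $a=e_{i_1}\cdots e_{i_j}$, let $V_a$ be the differential operator $V_{i_1}\cdots V_{i_j}$, and extend linearly in $a$. Expand $\varphi(Z(\lambda u))$ in iterated integrals [1, Theorem B.8]. The degree $j$ parts of signatures span the homogeneous polynomials of degree $j$, as one sees by differentiating in the lengths of $j$ segments parallel to the axes. Hence closure implies

$$f(\pi_M a)=V_a\varphi(z_0)\quad\text{for every polynomial }a. \tag{1}$$

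Closure to order $M$ is equivalent to (1) for $\deg a\le M$. Every reservoir, including randomized signature with any smooth activation, thus closes exactly one map to order $M$.

**Definition 2.2.** A function $\Phi$ on a Euclidean space is *computed by $k$ measurements* if $\Phi(g)$ is a measurable function of $x_1,\dots,x_k$, where $x_j=\langle v_j,g\rangle$ and $v_j$ is a measurable function of $x_1,\dots,x_{j-1}$.

The following theorem turns state dimension into a bound on information.

**Theorem 2.3.** *Let $r,m\ge1$ with $rm\le M$, and put $\Phi(g)=f(g^me_1^{M-rm})$ for $g\in\mathfrak g_r$.*

1. *If a reservoir of dimension $k$ closes $f$, then $\Phi$ is computed by $k$ measurements.*
2. *If it closes $f$ to order $M$, then $\Phi$ is computed by $mk$ measurements.*

*Remark* 2.4. Part 2 counts the Taylor coefficients of a trajectory. The point of part 1 is that exact closure removes the factor $m$, although the vector fields need not be linear or graded.

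## 3 The Johnson–Lindenstrauss lemma for closed projections

Throughout, $0<\varepsilon\le1/2$ and $0<\delta\le1/10$.

**Definition 3.1.** The map $f$ *distorts* $p$ if $\big||f(p)|^2-|p|^2\big|>\varepsilon|p|^2$. A random linear map is an *$(\varepsilon,\delta)$-JL map* if it distorts each fixed $p\in\mathbb A_d^M$ with probability at most $\delta$. We denote by $k^*$ the least $k$ for which some $(\varepsilon,\delta)$-JL map is almost surely closed by a reservoir of dimension $k$.

**Proposition 3.2.** *For all $d$ and $M$ there is an $(\varepsilon,\delta)$-JL map that is closed by a linear reservoir with $\varphi=\mathrm{id}$ and dimension at most $CM^2\varepsilon^{-2}\log(1/\delta)$. As $\delta\to0$ and $\varepsilon/M\to0$, the dimension can be taken to be $(4+o(1))M^2\log(1/\delta)/(\operatorname{artanh}\varepsilon)^2$.*

No reservoir does better, even in the constant.

**Theorem 3.3.** *Suppose that $\delta\to0$, $\varepsilon/M\to0$ and $d/(M^2\varepsilon^{-2}\log(1/\delta))\to\infty$. Then*

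$$k^*=(4+o(1))\,\frac{M^2\log(1/\delta)}{(\operatorname{artanh}\varepsilon)^2}.$$

Without closure, the optimal dimension as $\varepsilon,\delta\to0$ is $(4+o(1))\varepsilon^{-2}\log(1/\delta)$ [7]. The ratio is therefore $(1+o(1))M^2$.

In [1] the projection may depend on a finite set $Q$ of unit vectors, and the error bounds are finite only on the span of $Q$. The relevant range is thus $|Q|\ge n$. The next theorem treats this setting, for every $d\ge2$.

**Theorem 3.4.** *Let $N\ge n$, let $r\ge1$ be the least integer with $d^r\ge 8rM^2\varepsilon^{-2}\log N$, and assume $M\ge Cr$. There is a set $Q\subset\mathbb A_d^M$ of at most $N$ unit vectors with the following property. If a linear map $f$ distorts no element of $Q$, then the dimension $k$ of a reservoir satisfies:*

1. *$k\ge cM^2\varepsilon^{-2}\log N$, if it is linear and closes $f$;*
2. *$k\ge c(M/r)^2\varepsilon^{-2}\log N$, if it closes $f$;*
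3. *$k\ge c(M/r)^2\varepsilon^{-2}\log N$, if it is linear and closes $f$ to order $M$;*
4. *$k\ge c(M/r)\,\varepsilon^{-2}\log N$, if it closes $f$ to order $M$.*

*Conversely, for any $N$ unit vectors, some map closed by a linear reservoir of dimension at most $CM^2\varepsilon^{-2}\log N$ preserves all their inner products up to $\varepsilon$.*

*Remark* 3.5. Part 1 is sharp for every $d\ge2$. Parts 2 and 3 are sharp when $d\ge8M^2\varepsilon^{-2}\log N$, since then $r=1$. For fixed $d$ and $N$ polynomial in $n$, one has $r=O(\log(M/\varepsilon))$. By part 4, once $M/r$ is large, no activation function lets a reservoir generate a JL projection of $Q$ in the JL dimension, even to order $M$.

We do not know whether the losses in $r$ are necessary, nor whether $M/r$ can be squared in part 4.

*Remark* 3.6. The lower bound in Theorem 3.3 uses only vectors of degree $M$. A tensor-train sketch of $(\mathbb R^d)^{\otimes M}$ with bond dimensions $k_1,\dots,k_{M-1}$ and output dimension $k_M$ is closed by a reservoir of dimension $\sum_jk_j$. This sum therefore obeys the same lower bound, whatever the joint law of the cores.

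## A Gaussian estimates

We use two standard facts. First, by [16, Lemma 1], for $s>0$,

$$\mathbb P(\chi_D^2/D\ge1+2s+2s^2)\le e^{-Ds^2},\qquad \mathbb P(\chi_D^2/D\le1-2s)\le e^{-Ds^2}. \tag{2}$$

Second, a polynomial $P$ of degree at most $j$ in Gaussian variables satisfies $\|P\|_{L^4}\le3^{j/2}\|P\|_{L^2}$ [17, Chapter 5]. Hölder's inequality then gives

$$\|P\|_{L^2}\le3^j\|P\|_{L^1}. \tag{3}$$

**Lemma A.1.** *Let $\Phi:\mathbb R^D\to H$ be homogeneous of degree $m\ge1$ and computed by $k$ measurements. Suppose that $\big||\Phi(\theta)|^2-1\big|>\varepsilon$ has probability at most $\delta$ for $\theta$ uniform on the sphere. Assume $s=\sqrt{\log(2/\delta)/D}\le1/4$, and put $\eta=m^{-1}\operatorname{artanh}\varepsilon+3s$. Then*

$$\log\frac1{4\delta}\le k\eta^2\Big(\frac14+\frac\eta6\Big)+\eta\sqrt{k/2}. \tag{4}$$

*In particular, $k\ge cm^2\varepsilon^{-2}\log(1/\delta)$ whenever $D\ge4m^2\varepsilon^{-2}\log(2/\delta)$.*

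*Proof.* Consider the two hypotheses $g\sim N(0,e^{\pm\eta}I_D)$. By (2), $|\log(\chi_D^2/D)|<3s$ with probability at least $1-\delta$. Hence, with probability at least $1-2\delta$, the number $\log|\Phi(g)|^2-m\log D$ lies in

$$\pm m\eta+\big(\log(1-\varepsilon)-3ms,\ \log(1+\varepsilon)+3ms\big).$$

These two intervals have length $2m\eta$ and are disjoint. The measurements therefore yield a test whose two error probabilities sum to at most $4\delta$.

We may assume $k\le D$, since $D$ measurements determine $g$ and the right side of (4) increases with $k$. Orthonormalize the directions successively, replacing a redundant direction by a new orthogonal one. The new answers determine the old ones, and they are independent $N(0,e^{\pm\eta})$ variables. Their densities $p_\pm$ on $\mathbb R^k$ thus satisfy $\int\min(p_+,p_-)\le4\delta$.

Now $\min(p_+,p_-)=\sqrt{p_+p_-}\,e^{-|\Lambda|/2}$, where $\Lambda(x)=|x|^2\sinh\eta-k\eta$. The function $\sqrt{p_+p_-}$ is $(\cosh\eta)^{-k/2}$ times the density of $N(0,I_k/\cosh\eta)$. Under this last law, $\Lambda=\chi_k^2\tanh\eta-k\eta$, so that

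$$\mathbb E|\Lambda|\le k\eta^3/3+\eta\sqrt{2k}.$$

Jensen's inequality and $\cosh\eta\le e^{\eta^2/2}$ give (4). For the last assertion, note that then $\eta\le3\varepsilon/m$, and that $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

For the next two lemmas we complexify $f$. Complex Gaussian vectors are centered and circularly symmetric, and $\|\cdot\|_q$ denotes the Schatten norm. Let $\mathcal E$ be the complex span of the words of length $r$, put $D=d^r$, and let $\xi\in\mathcal E$ be Gaussian with covariance $I/D$. For $b$ of degree at most $M-r$, define

$$F_b:\mathcal E\to H\otimes\mathbb C,\qquad F_b\,v=D^{-1/2}f(vb).$$

**Lemma A.2.** *Let $m\ge1$, and let $b$ be independent of $\xi$. Assume that $b$ is either a polynomial of degree at most $m$ in Gaussian variables, or of the form $\theta_1\cdots\theta_mb_0$ with a fixed word $b_0$ and independent uniform unit vectors $\theta_i\in\mathbb C^d$.*

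*Suppose that a fixed map $f$ distorts $\xi b$ with probability at most $4\delta$, where $\delta\le9^{-8m}/64$ and $D\ge8\varepsilon^{-2}\log(2/\delta)$. Then*

$$\tfrac14\mathbb E|b|^2\le\mathbb E\|F_b\|_2^2\le3\,\mathbb E|b|^2,\qquad \mathbb E\|F_b\|_4^4\le\frac{C\varepsilon^2}{\log(1/\delta)}\,\mathbb E|b|^4 .$$

*Proof.* Let $P$ be one of $|\xi b|^2$, $|f(\xi b)|^2$ and $\|F_b\|_4^4$. By (3), $\|P\|_{L^2}\le3^{4m}\|P\|_{L^1}$. This also holds in the spherical case. Indeed, replacing the $\theta_i$ by Gaussian vectors multiplies $P$ by an independent positive factor, which can only increase the ratio of the two norms. By Cauchy–Schwarz,

$$\mathbb EP\le2\,\mathbb E[P;\Omega^c]\qquad\text{whenever }\mathbb P(\Omega)\le2\sqrt\delta. \tag{5}$$

We have $\mathbb E|f(\xi b)|^2=\mathbb E\|F_b\|_2^2$ and $\mathbb E|\xi b|^2=\mathbb E|b|^2$. Taking for $\Omega$ the event of distortion proves the first two inequalities.

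Now let $\Omega$ be the set of $b$ for which the conditional probability of distortion exceeds $2\sqrt\delta$. Then $\mathbb P(\Omega)\le2\sqrt\delta$. Fix $b\notin\Omega$, and let $\lambda_i$ be the eigenvalues of $F_b^*F_b$. We can write

$$X:=|f(\xi b)|^2=\sum_i\lambda_iE_i$$

with independent standard exponential variables $E_i$. By (2), $\big||\xi|^2-1\big|\le\varepsilon$ with probability at least $1-\delta$. Thus $X$ lies in a fixed interval of length $4\varepsilon|b|^2$ with probability at least $1-3\sqrt\delta$.

Let $X'$ be an independent copy of $X$. Characteristic functions show that $X-X'$ has the law of $G\,(2\sum_i\lambda_i^2E_i)^{1/2}$, where $G$ is an independent standard normal variable. By the Paley–Zygmund inequality, $2\sum_i\lambda_i^2E_i\ge|\lambda|^2$ with probability at least $1/8$. Consequently

$$\tfrac18\,\mathbb P\big(|\lambda||G|>4\varepsilon|b|^2\big)\le6\sqrt\delta .$$

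This gives $\|F_b\|_4^4=|\lambda|^2\le C\varepsilon^2|b|^4/\log(1/\delta)$ outside $\Omega$, and (5) finishes the proof. ∎

**Lemma A.3.** *Let $g,g'$ be independent complex Gaussian vectors with the same law. Let $L$ and $R$ be matrices of holomorphic polynomials, with $k$ columns and $k$ rows respectively, and put $F=LR$. Then*

$$\big(\mathbb E\|F(g)\|_2^2\big)^4\le k\;\mathbb E\|F(g)\|_4^4\;\big(\mathbb E\|L(g')R(g)\|_2^2\big)^2 .$$

*Proof.* By Wick's formula, for jointly complex Gaussian vectors $X,Y$ and holomorphic polynomials $P_1,P_2$, the expectation $\mathbb E[P_1(X)\overline{P_2(Y)}]$ depends only on the cross-covariance of $X$ and $Y$.

Let $T$ and $T_0$ be the integral operators, between vector-valued Gaussian $L^2$ spaces, with kernels $F(g'+g)$ and $L(g')R(g)$. Both $g$ and $g'$ have the same cross-covariance with $g+g'$ as $g$ has with itself. Hence

$$\operatorname{tr}T^*T_0=\mathbb E\operatorname{tr}\big[F(g+g')^*L(g')R(g)\big]=\mathbb E\|F(g)\|_2^2 .$$

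With four independent copies $g_1,\dots,g_4$ we have

$$\|T\|_4^4=\mathbb E\operatorname{tr}\big[F(g_1+g_2)^*F(g_1+g_3)F(g_4+g_3)^*F(g_4+g_2)\big].$$

Each starred argument shares exactly one summand with each unstarred argument. All four arguments may therefore be replaced by $g$, and $\|T\|_4^4=\mathbb E\|F(g)\|_4^4$.

Finally, $T_0$ factors through $\mathbb C^k$, so

$$|\operatorname{tr}T^*T_0|\le\|T\|_4\|T_0\|_{4/3}\le k^{1/4}\|T\|_4\|T_0\|_2 .$$

Since $\|T_0\|_2^2=\mathbb E\|L(g')R(g)\|_2^2$, the claim follows. ∎

## B Proofs

### B.1 Proof of Theorem 2.3

*Part 1.* We first extract a graded right ideal from the reservoir. For a Lie polynomial $\ell$, the operator $V_\ell$ is a vector field. The space

$$\mathfrak k=\{\ell\in\mathfrak g_1\oplus\dots\oplus\mathfrak g_M:V_\ell(z_0)=0\}$$

has codimension at most $k$. Let $\mathfrak h_j\subset\mathfrak g_j$ consist of the degree $j$ parts of those elements of $\mathfrak k$ that have no terms of lower degree. Choose complements $\mathfrak g_j=\mathfrak h_j\oplus\mathfrak m_j$. Since $\sum_j\dim\mathfrak h_j=\dim\mathfrak k$, we have

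$$\sum_j\dim\mathfrak m_j\le k. \tag{6}$$

Suppose that $\ell\in\mathfrak k$ starts with $\ell'\in\mathfrak h_j$, and let $b$ be a word of length $M-j$. By (1),

$$f(\ell'b)=f(\pi_M(\ell b))=V_\ell V_b\varphi(z_0)=0 .$$

Thus $f$ vanishes on the degree $M$ part of the graded right ideal $I$ generated by the spaces $\mathfrak h_j$.

Next we compute $g^m$ modulo $I$. Work modulo degrees above $rm$, and let $\partial$ be the derivation that multiplies terms of degree $jr$ by $j$. For $\ell=\ell_1+\dots+\ell_m$ with $\ell_j\in\mathfrak m_{jr}$, put $y=\exp\ell$. Then

$$\Theta:=(yg-\partial y)y^{-1}=e^{\operatorname{ad}\ell}g-\sum_{i\ge0}\frac{(\operatorname{ad}\ell)^i\,\partial\ell}{(i+1)!}$$

is a Lie polynomial. Its part of degree $jr$ has the form

$$\Theta_j=\Lambda_jg-\Gamma_j-j\ell_j ,$$

where the linear map $\Lambda_j$ and the vector $\Gamma_j$ depend only on $\ell_1,\dots,\ell_{j-1}$.

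Let $\Pi_j$ be the projection onto $\mathfrak m_{jr}$ along $\mathfrak h_{jr}$, and choose successively

$$\ell_j=j^{-1}\Pi_j(\Lambda_jg-\Gamma_j).$$

Step $j$ takes $\dim\mathfrak m_{jr}$ linear measurements of $g$. By (6), the element $y$ is computed by $k$ measurements.

This choice gives $\Theta_j\in\mathfrak h_{jr}$ for all $j$, so $yg-\partial y=\Theta y\in I$. If $y_j$ denotes the part of $y$ of degree $jr$, this says $y_{j-1}g\equiv jy_j$ modulo $I$. Since $I$ is a right ideal and $y_0=1$, induction yields $g^j\equiv j!\,y_j$ for $j\le m$. Therefore

$$\Phi(g)=m!\,f(y_me_1^{M-rm}).$$

*Part 2.* Let $z(t)$ be the integral curve of $V_g$ starting at $z_0$, and put $b=e_1^{M-rm}$. By (1), $\Phi(g)$ is the $m$-th derivative at zero of $(V_b\varphi)(z(t))$. It is thus a function of $z'(0),\dots,z^{(m)}(0)$. Now

$$z^{(j)}(0)=\frac{d^{j-1}}{dt^{j-1}}\Big|_{t=0}V_g(z(t)).$$

Once the lower derivatives of $z$ are known, this is a known linear function of $g$ with values in $\mathbb R^k$. Each of the $m$ derivatives costs $k$ measurements. ∎

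### B.2 Proof of Proposition 3.2

Take independent matrices $G_1:\mathbb R\otimes\mathbb R^d\to\mathbb R^\nu$ and $G_j:\mathbb R^\nu\otimes\mathbb R^d\to\mathbb R^\nu$ for $2\le j\le M$, with independent $N(0,1/\nu)$ entries. Define $f_j$ on degree $j$ by

$$f_0(1)=1,\qquad f_j(ae_i)=G_j(f_{j-1}(a)\otimes e_i),$$

and put $f=(1-\varepsilon^2)^{1/4}(f_0\oplus\dots\oplus f_M)$. The blocks $Y^j$ of $f(\mathrm{Sig}_t)$ solve

$$dY^0=0,\qquad dY^j=G_j(Y^{j-1}\otimes du).$$

This is a closed linear equation of dimension $1+M\nu$.

Fix a unit vector $p$ with homogeneous parts $p_j$, and set $\rho=\sum_j|f_j(p_j)|^2$ and $\alpha=\operatorname{artanh}\varepsilon$. Then $p$ is distorted exactly when $|\log\rho|>\alpha$.

The vector $f_j(p_j)$ arises by applying $G_1,\dots,G_j$ in turn to the leading indices of a tensor. By the singular value decomposition, each application multiplies the squared norm by a factor which, conditionally on the earlier ones, is a convex combination of variables with the law of $X=\chi_\nu^2/\nu$.

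For $q\ge1$ or $q<0$, the function $x\mapsto x^q$ is convex and $\mathbb EX^q\ge1$. Jensen's inequality, applied at each step and then across degrees, gives

$$\mathbb E\rho^q\le(\mathbb EX^q)^M .$$

We have $\mathbb EX^q=(2/\nu)^q\,\Gamma(\nu/2+q)/\Gamma(\nu/2)$. The bounds $|(\log\Gamma)'(x)-\log x|\le1/x$ and $(\log\Gamma)''(x)\le1/(x-1)$ for $x>1$ yield

$$\log\mathbb EX^q\le\frac{2|q|}\nu+\frac{q^2}{\nu-2|q|-2}\qquad(|q|<\nu/2-1).$$

By Markov's inequality, for $1\le q<\nu/2-1$,

$$\mathbb P(|\log\rho|>\alpha)\le2\exp\Big(\frac{2Mq}\nu+\frac{Mq^2}{\nu-2q-2}-q\alpha\Big).$$

For $\nu\ge CM\varepsilon^{-2}\log(1/\delta)$, the choice $q=\alpha\nu/(8M)$ bounds this by $\delta$.

For the asymptotic statement, fix $\gamma>0$ and take

$$\nu=\lceil(4+\gamma)M\alpha^{-2}\log(1/\delta)\rceil,\qquad q=\alpha\nu/(2M).$$

Then $q\to\infty$ and $q/\nu\to0$. The exponent is $\alpha-(1+o(1))\alpha^2\nu/(4M)$, so the probability is eventually below $\delta$. Let $\gamma$ tend to zero. ∎

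### B.3 Proof of Theorem 3.3

The upper bound is Proposition 3.2. For the lower bound, take an $(\varepsilon,\delta)$-JL map that is almost surely closed in dimension $k$. By Fubini's theorem, some closed realization distorts $\theta^M$ with probability at most $\delta$, where $\theta$ is uniform on the sphere of $\mathbb R^d$.

By Theorem 2.3 with $r=1$ and $m=M$, Lemma A.1 applies with $D=d$. The assumptions give $s=o(\varepsilon/M)$, so

$$\eta=(1+o(1))M^{-1}\operatorname{artanh}\varepsilon\to0 .$$

Since $\log(1/\delta)\to\infty$, inequality (4) yields $k\eta^2\ge(4-o(1))\log(1/\delta)$. ∎

### B.4 Proof of Theorem 3.4

For the converse, apply Proposition 3.2 with $\delta=1/(4N^2)$ to all sums and differences of the given vectors, and polarize. We turn to the lower bounds.

*Construction of $Q$.* Put

$$m=\lfloor M/200\rfloor,\qquad \mu=\lfloor m/(2r)\rfloor,\qquad \delta=N^{-1/4},\qquad D=d^r .$$

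As $M\ge Cr$, we have $\mu\ge1$ and $\mu\ge cM/r$, and $N\ge2^M$ is large. Moreover $\delta\le2^{-50m}\le9^{-8m}/64$. Together with the definition of $r$, this verifies the numerical hypotheses of Lemma A.2.

Let $\theta$ be uniform on the sphere of $\mathfrak g_r$, and let $\xi,\theta_1,\dots,\theta_m$ be as in that lemma. Let $g,g'$ be further independent copies of $\xi$, and set $\psi(x)=1+x+\dots+x^{\mu-1}$. We use four random test vectors:

$$\theta^\mu e_1^{M-r\mu},\qquad \xi\,\theta_1\cdots\theta_m\,e_1^{M-r-m},\qquad \xi\,\psi(g)^2,\qquad \xi\,\psi(g)\psi(g').$$

Splitting the last three into real and imaginary parts gives seven laws on $\mathbb A_d^M$. Each is supported on a subspace of dimension at most $2d^{2m}\le2N^{1/100}$.

On such a subspace, the sets $\{B>0\}$ with $B$ a quadratic form have VC dimension $v\le4N^{1/50}$. The net theorem [18] states that, for any probability measure, at most $C(v/\delta)\log(v/\delta)$ points suffice to meet every set of measure at least $\delta$ in a class of VC dimension $v$. Let $Q$ consist of the normalized nonzero points of the seven nets. Then $|Q|\le N$.

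The vectors distorted by $f$ form the union of two sets $\{B>0\}$. Hence, if $f$ distorts no element of $Q$, each of the seven laws is distorted with probability at most $2\delta$. A complex vector can be distorted only if its real or imaginary part is. So each complex test vector is distorted with probability at most $4\delta$.

*Parts 2 and 4.* We have $\dim\mathfrak g_r\ge4M^2\varepsilon^{-2}\log N$. Apply Lemma A.1 to the first test vector, with degree $\mu$ and failure probability $2\delta$. At least $c\mu^2\varepsilon^{-2}\log N$ measurements are needed. By Theorem 2.3, $k$ measurements suffice in part 2 and $\mu k$ suffice in part 4.

*Part 1.* For a linear reservoir, write $V_i(z)=A_iz$ and $\varphi(z)=Bz$. Set $A(e_{i_1}\cdots e_{i_j})=A_{i_j}\cdots A_{i_1}$ and extend linearly. By (1),

$$f(\pi_M(ab))=BA(b)A(a)z_0 .$$

The matrix of these values, with rows indexed by words $a$ and columns by words $b$ and output coordinates, has rank at most $k$. Its blocks vanish when $\deg a+\deg b>M$. By block triangularity, the ranks of the blocks with $\deg a+\deg b=M$ sum to at most $k$. Let $k_j$ be the rank of the one with $\deg a=r+j$. Then

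$$k_0+\dots+k_m\le k. \tag{7}$$

Take $b=\theta_1\cdots\theta_me_1^{M-r-m}$. Lemma A.2 gives

$$\mathbb E\|F_b\|_2^2\ge\tfrac14,\qquad \mathbb E\|F_b\|_4^4\le C\varepsilon^2/\log N. \tag{8}$$

In particular all $k_j$ are positive.

Regard the multilinear map $(v,\theta_1,\dots,\theta_m)\mapsto f(vb)$ as a tensor with one factor $\mathcal E$, with $m$ sites $\mathbb C^d$, and with one output factor. Normalize it to unit length. For $S\subset\{1,\dots,m\}$, let $\varrho_S$ be its reduced density matrix on $\mathcal E$ and the sites in $S$. The identities

$$\mathbb E\,\theta_i\theta_i^*=\frac Id,\qquad \mathbb E\,(\theta_i\theta_i^*)^{\otimes2}=\frac{I+\mathrm{Swap}}{d(d+1)}$$

give

$$\frac{\mathbb E\|F_b\|_4^4}{(\mathbb E\|F_b\|_2^2)^2}=\Big(\frac d{d+1}\Big)^m\sum_S\operatorname{tr}\varrho_S^2. \tag{9}$$

Let $\Delta_j(S)$ be the size of the symmetric difference of $S$ and $\{1,\dots,j\}$. Moving one site across a bipartition multiplies the rank of a tensor by at most $d$. Hence $\varrho_S$ has rank at most $k_jd^{\Delta_j(S)}$, and

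$$\operatorname{tr}\varrho_S^2\ge k_j^{-1}d^{-\Delta_j(S)}\qquad(0\le j\le m).$$

The weights $\mathbb P_j(S)=(d/(d+1))^md^{-\Delta_j(S)}$ form a probability measure. Under it, each site independently disagrees with $\{1,\dots,j\}$ with probability $1/(d+1)$.

Let $\mathcal S_j$ be the family of sets $S$ for which $j$ is the unique minimizer of $l\mapsto\Delta_l(S)$. These families are disjoint. Under $\mathbb P_j$, the differences $\Delta_l-\Delta_j$ to the right and to the left of $j$ are two independent simple random walks with upward probability $d/(d+1)$. Each stays strictly positive after its start with probability at least $(d-1)/(d+1)\ge1/3$. Thus $\mathbb P_j(\mathcal S_j)\ge1/9$.

Using (7) and Cauchy–Schwarz, the right side of (9) is at least

$$\sum_{j=0}^m\frac{\mathbb P_j(\mathcal S_j)}{k_j}\ge\frac{(m+1)^2}{9k}.$$

Comparison with (8) proves part 1.

*Part 3.* Keep the notation $A(\cdot)$ and $B$, and define

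$$R(g)v=D^{-1/2}\psi(A(g))A(v)z_0,\qquad L(g)=B\,\psi(A(g)).$$

Put $b=\psi(g)^2$ and $b'=\psi(g)\psi(g')$. The corresponding test vectors have degree at most $M$, so closure to order $M$ gives

$$F_b=L(g)R(g),\qquad F_{b'}=L(g')R(g).$$

Write $\psi(x)^2=\sum_jc_jx^j$ and $\sigma=\sum_jc_j^2$, so that $\sigma\ge\mu^3/3$. Since $D\ge8m^2$,

$$1\le\mathbb E|g|^{2j}=\prod_{i<j}(1+i/D)\le2\qquad(j\le2m).$$

We have $|b|^2=\sum_jc_j^2|g|^{2j}$. In $\mathbb E|b'|^2$ the cross terms vanish, because $g$ and $g'$ can be multiplied by independent phases. It follows that

$$\mathbb E|b|^2\ge\sigma,\qquad \mathbb E|b|^4\le2\sigma^2,\qquad \mathbb E|b'|^2\le4\mu^2 .$$

Inserting the bounds of Lemma A.2 into Lemma A.3, we obtain

$$(\sigma/4)^4\le k\cdot\frac{C\varepsilon^2\sigma^2}{\log N}\cdot(12\mu^2)^2 .$$

Therefore $k\ge c\,\sigma^2\mu^{-4}\varepsilon^{-2}\log N\ge c'\mu^2\varepsilon^{-2}\log N$, which proves part 3. ∎
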